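# How much inertia can a penalty schedule support? Sharp bounds for proximal splitting in bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the inertial parameter $\alpha$ tolerated by the proximal splitting algorithm of Balhag, Mazgouri, Riahi and Théra depends on its penalty schedule. The lower-level bifunction is monotone, and the upper-level one is strongly monotone with linear growth. For every nondecreasing schedule, the critical value of $\alpha$ is $1/3$. Oscillating schedules do better. A schedule of period $N\ge2$ giving strong convergence on all problems exists if and only if $2\alpha+\alpha^N<1$. A bounded one exists if and only if $\alpha<1/2$, and a single unbounded schedule works for all $\alpha<1$. We also treat the inertial proximal point algorithm of Alvarez and Attouch, whose classical bound $1/3$ can be exceeded by choosing the step sizes alone. Step sizes giving weak convergence for all maximally monotone operators with a zero exist if and only if $\alpha\le1/2$.

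**AMS classification.** 90C33; 47H05; 47J25; 65K15.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f,g:K\times K\to\mathbb R$. We consider the bilevel equilibrium problem

$$\text{find } u\in S_f \text{ such that } g(u,y)\ge0\quad\forall y\in S_f,\tag{BEP}$$

where $S_f$ is the set of solutions of

$$\text{find } x\in K \text{ such that } f(x,y)\ge0\quad\forall y\in K.\tag{EP}$$

Moudafi [19] proposed a proximal method for (BEP). Following the prox-penalization approach of [5], Chbani and Riahi [12] penalized the lower level and evaluated the two resolvents separately. Balhag, Mazgouri, Riahi and Théra [6] then added an extrapolation step. With constant inertia, their method is the following.

---

**Algorithm (IPSA).**

**Initialization.** Fix $\alpha\in\,]0,1[$, positive sequences $\{\lambda_n\}$ and $\{\beta_n\}$, and $x_0,x_1\in K$. Put $\mu_n=\lambda_n\beta_n$.

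**Iterative step.** For $n\ge1$, let $y_n=x_n+\alpha(x_n-x_{n-1})$. Define $z_{n+1},x_{n+1}\in K$ by

$$\begin{cases}\lambda_n g(z_{n+1},y)+\langle z_{n+1}-y_n,\,y-z_{n+1}\rangle\ge0&\forall y\in K,\\ \mu_n f(x_{n+1},y)+\langle x_{n+1}-z_{n+1},\,y-x_{n+1}\rangle\ge0&\forall y\in K.\end{cases}\tag{1}$$

---

For strongly monotone $g$, Theorem 3.4 of [6] gives strong convergence when

$$\alpha<\frac{\sqrt3-1}{4},\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=+\infty,\qquad\inf_n\mu_n>0.$$

We call a sequence $\{\mu_n\}$ with $\inf\mu_n>0$ a *schedule*. The bound on $\alpha$ does not involve the schedule, and the experiments in [6] vary inertia and penalty separately. Yet the user chooses both. It is therefore natural to ask whether a good schedule allows more inertia, and how much.

The same question arises with a single level, for the inertial proximal point algorithm

$$x_{n+1}=(\mathrm{Id}+\mu_nA)^{-1}\big(x_n+\alpha(x_n-x_{n-1})\big),\tag{IPPA}$$

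where $A$ is maximally monotone. Alvarez and Attouch [3] proved weak convergence for every schedule when $\alpha<1/3$. This bound has remained the standard one. It appears for the unsplit bilevel method in [7] and in the recent extension [17].

Larger inertia has been obtained by restricting $A$ to subdifferentials [2], by under-relaxing the resolvent [4], or by extrapolating only at every other step [16, 20]. The sequel [18] to [6] replaces the extrapolation by a convex combination of $x_n$ and $x_{n-1}$. For constant parameters, Cortild and Peypouquet [13] test the tightness of inertial bounds on planar rotations. Oscillating steps are known to accelerate gradient and heavy ball methods [1, 15]. To our knowledge, they have not been used to enlarge the range of inertia for general monotone operators.

We keep both algorithms unchanged. We call $\alpha$ *admissible* for a schedule if the algorithm converges on every problem (Definition 2.3). Our results are as follows.

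| Schedule | Admissibility for (IPSA) | For (IPPA) |
|---|---|---|
| any given nondecreasing one | yes if $\alpha<1/3$, no if $\alpha>1/3$ | same |
| two alternating values of ratio $r$ | yes if $\alpha<\alpha^*(r)$, no if $\alpha>\alpha^*(r)$ | same |
| a suitable one of period $N\ge2$ | iff $2\alpha+\alpha^N<1$ | same |
| a suitable bounded one | iff $\alpha<1/2$ | same |
| a suitable one, unrestricted | every $\alpha<1$ | iff $\alpha\le1/2$ |

Here
$$\alpha^*(r)=\frac{\sqrt{1+r^2}}{\sqrt{1+r^2}+\sqrt2\,(1+r)}.$$

For $N=1$, the inequality $2\alpha+\alpha^N<1$ is the condition of Alvarez and Attouch. We do not decide the equality cases in the first two rows. For (IPSA) we use a linear growth condition on $g$, which is not assumed in [6].

Section 2 fixes the setting. Subsection 3.1 proves a convergence criterion that takes the ratios $\mu_n/\mu_{n-1}$ into account. Subsections 3.2, 3.3 and 3.4 treat bounded, nondecreasing and arbitrary schedules. Section 4 gives numerical values, and the Appendix contains two computations.

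## 2. Notations and background

**Definition 2.1.** A bifunction $f:K\times K\to\mathbb R$ is

1. *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;
2. *$\rho$-strongly monotone*, with $\rho>0$, if $f(x,y)+f(y,x)\le-\rho\|x-y\|^2$ for all $x,y\in K$;
3. *upper hemicontinuous* if $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for all $x,y,z\in K$;
4. an *equilibrium bifunction* if, for all $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([10]). *Let $f$ be a monotone, upper hemicontinuous equilibrium bifunction.*

*(i) A point $x\in K$ belongs to $S_f$ if and only if $f(y,x)\le0$ for all $y\in K$.*

*(ii) For $x\in\mathcal H$ and $\mu>0$, there is a unique $z\in K$ such that $\mu f(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y\in K$.*

### 2.1. Preliminaries on Hilbert spaces

We use the following standard facts [8].

- Every monotone subset of $\mathcal H\times\mathcal H$ lies in the graph of a maximally monotone operator. Such a graph is sequentially weak–strong closed. A continuous monotone map on $\mathcal H$ is maximally monotone.
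- (Kirszbraun–Valentine) A map $T$ on a subset of $\mathcal H$ satisfying $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ extends to $\mathcal H$ with the same property.
- (Opial) Let $S\ne\emptyset$. If $\|x_n-u\|$ converges for each $u\in S$, and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.

Given a sequence $\{x_n\}$ and a point $u$, put
$$a_n=\|x_n-u\|^2,\qquad d_n=x_{n+1}-x_n,\qquad X_n=\frac{x_n-\alpha x_{n-1}}{1-\alpha}.$$
Expanding the squares gives

$$\|y_n-u\|^2=(1+\alpha)a_n-\alpha a_{n-1}+\alpha(1+\alpha)\|d_{n-1}\|^2,\tag{2}$$

$$(1-\alpha)\|X_n-u\|^2=a_n-\alpha a_{n-1}+\frac{\alpha}{1-\alpha}\|d_{n-1}\|^2.\tag{3}$$

Two of our counterexamples use the curve $e(t)=(2/\pi)^{1/4}\exp(-(\,\cdot\,-t)^2)$ in $L^2(\mathbb R)$. It is smooth, and each of its derivatives has constant norm. With $h=t-s$,

$$\langle e(s),e(t)\rangle=\mathrm e^{-h^2/2},\quad\langle e'(s),e(t)\rangle=h\,\mathrm e^{-h^2/2},\quad\langle e'(s),e'(t)\rangle=(1-h^2)\,\mathrm e^{-h^2/2}.\tag{4}$$

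The method of prescribing an orbit and then extending the operator goes back to Genel and Lindenstrauss [14]. We borrow the Gaussian curve from Bauschke and Tung [9], who used it for bounded orbits without inertia.

### 2.2. Assumptions

For (IPSA), we fix a positive sequence $\{\lambda_n\}$ with $\lambda_n\to0$ and $\sum\lambda_n=+\infty$. A schedule then determines $\beta_n=\mu_n/\lambda_n$, which tends to $+\infty$. We assume:

- **(H1)** $f$ and $g$ are monotone, upper hemicontinuous equilibrium bifunctions, and (BEP) has a solution $u$.
- **(H2)** $g$ is $\rho$-strongly monotone, so that $u$ is unique, and there is $L>0$ such that
$$g(x,y)\ge-L(1+\|x\|)\,\|y-x\|\qquad\forall x,y\in K.\tag{5}$$

Condition (5) holds for $g(x,y)=\langle Bx,y-x\rangle$ with $B$ Lipschitz continuous. It also holds for bifunctions of the form $\langle Px+Qy,y-x\rangle$, as tested in [6], when $P$ and $Q$ are bounded linear operators and $Q$ is positive semidefinite.

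**Definition 2.3.** Let a schedule and $\alpha\in\,]0,1[$ be given.

- $\alpha$ is *admissible for* (IPSA) if $x_n\to u$ strongly for all $\mathcal H,K,f,g$ satisfying (H1)–(H2) and all $x_0,x_1\in K$.
- $\alpha$ is *admissible for* (IPPA) if $\{x_n\}$ converges weakly to a zero of $A$ for every $\mathcal H$, every maximally monotone $A$ having a zero, and all $x_0,x_1\in\mathcal H$.

The letters $c,C$ denote positive constants independent of $n$, which may change from line to line. Other notation introduced in a proof is local to it.

## 3. The main results

### 3.1. A convergence criterion

Put
$$b_n=z_{n+1}-x_{n+1},\qquad q_n=\frac{\mu_n}{\mu_{n-1}},\qquad\varepsilon_n=L\lambda_n(1+\|x_n\|).$$
We treat (IPPA) at the same time. For that algorithm, set $z_{n+1}=y_n$, $g=0$ and $\varepsilon_n=0$, and let $u$ be any zero of $A$.

The analysis in [6] compares each iterate with a solution. We also compare consecutive iterates, as is classical for the proximal point method [11]. This is how the schedule enters.

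**Lemma 3.1.** *For both algorithms and all $n\ge2$,*

$$\|z_{n+1}-x_n\|\le\alpha\|d_{n-1}\|+\varepsilon_n,\tag{6}$$

$$\langle b_n,d_n\rangle\ge q_n\langle b_{n-1},d_n\rangle,\tag{7}$$

$$\|d_n\|\le\alpha\|d_{n-1}\|+\min\{\|b_n\|,\,q_n\|b_{n-1}\|\}+\varepsilon_n,\tag{8}$$

$$a_{n+1}+\|b_n\|^2\le\|z_{n+1}-u\|^2\le\|y_n-u\|^2+2\lambda_ng(z_{n+1},u).\tag{9}$$

**Proof.** Consider (IPSA). Take $y=x_n$ in the first line of (1). Monotonicity and (5) give
$$\langle z_{n+1}-x_n-\alpha d_{n-1},\,z_{n+1}-x_n\rangle\le-\lambda_ng(x_n,z_{n+1})\le\varepsilon_n\|z_{n+1}-x_n\|,$$
which implies (6).

The second line of (1), at steps $n$ and $n-1$, gives
$$f(x_{n+1},x_n)\ge-\frac{\langle b_n,d_n\rangle}{\mu_n},\qquad f(x_n,x_{n+1})\ge\frac{\langle b_{n-1},d_n\rangle}{\mu_{n-1}}.$$
The left-hand sides have nonpositive sum, so (7) follows.

Since $d_n=(z_{n+1}-x_n)-b_n$, we have $\|d_n\|\le\|z_{n+1}-x_n\|+\|b_n\|$. By (7), we also have
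$$\|d_n\|^2\le\big(\|z_{n+1}-x_n\|+q_n\|b_{n-1}\|\big)\|d_n\|.$$
Together with (6), these two bounds prove (8). For (9), take $y=u$ in both lines of (1), expand the scalar products, and use $f(x_{n+1},u)\le0$.

For (IPPA), inequality (6) and the second part of (9) are equalities. Since $b_n/\mu_n\in Ax_{n+1}$, monotonicity gives (7) and the first part of (9). Then (8) follows as above. ∎

Let $\{\nu_n\}_{n\in\mathbb Z}$ be a positive periodic sequence, and define

$$\kappa_n=\frac{\alpha}{1-\alpha}\sum_{k\in\mathbb Z}\alpha^{|k|}\,\frac{\nu_{n+k}}{\nu_n}.\tag{10}$$

Let also $\vartheta\in\,]0,1[$ and $\{\sigma_n\}\subset[0,\vartheta]$. Relative to these data, we say that step $n$ is *damped* if

$$\kappa_n+\sigma_{n+1}\le\vartheta+\frac{\sigma_n}{q_n^2}.\tag{D}$$

The next lemma is a one-step form of the Schur test, with $\nu$ as the test sequence.

**Lemma 3.2.** *There are numbers $V_n$, $n\ge2$, satisfying*
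$$c\big(\|d_{n-1}\|^2+\|b_{n-1}\|^2\big)\le V_n\le C\big(\|d_{n-1}\|^2+\|b_{n-1}\|^2\big),$$
*such that $E_n=(1-\alpha)\|X_n-u\|^2+V_n$ satisfies, at every damped step,*

$$E_{n+1}\le E_n-c\big(\|d_{n-1}\|^2+\|b_{n-1}\|^2+\|b_n\|^2\big)+C\varepsilon_n^2+2\lambda_ng(z_{n+1},u).\tag{11}$$

*In particular, $cZ_n\le E_n\le CZ_n$, where $Z_n=a_n+\|d_{n-1}\|^2+\|b_{n-1}\|^2$.*

**Proof.** Define the periodic sequences
$$s_n=\sum_{j\ge0}\alpha^j\nu_{n-j},\qquad\pi_n=\alpha(1+\alpha)\sum_{i\ge0}\alpha^is_{n+i},\qquad p_{n+1}=\frac{\pi_n}{s_n}.$$
They satisfy
$$s_n=\alpha s_{n-1}+\nu_n,\qquad\pi_n=\kappa_n\nu_n,\qquad\frac{\alpha\pi_n}{s_{n-1}}=p_n-\alpha(1+\alpha).$$
Moreover $p_n\ge\alpha/(1-\alpha)$, because $s_{n+i}\ge\alpha^is_n$.

Let $U_n$ be the minimum in (8). By the Cauchy–Schwarz inequality,
$$p_{n+1}\big(\alpha\|d_{n-1}\|+U_n\big)^2\le\pi_n\Big(\frac{\alpha\|d_{n-1}\|^2}{s_{n-1}}+\frac{U_n^2}{\nu_n}\Big)=\big(p_n-\alpha(1+\alpha)\big)\|d_{n-1}\|^2+\kappa_nU_n^2.$$
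At a damped step,
$$\kappa_nU_n^2\le(\vartheta-\sigma_{n+1})\|b_n\|^2+\sigma_n\|b_{n-1}\|^2.$$
Hence, by (8), the quantity $W_n=p_n\|d_{n-1}\|^2+\sigma_n\|b_{n-1}\|^2$ satisfies

$$W_{n+1}\le W_n-\alpha(1+\alpha)\|d_{n-1}\|^2+\vartheta\|b_n\|^2+C\varepsilon_n\big(\|d_{n-1}\|+\|b_n\|+\varepsilon_n\big).\tag{12}$$

On the other hand, (2) and (9) give

$$a_{n+1}-\alpha a_n\le a_n-\alpha a_{n-1}+\alpha(1+\alpha)\|d_{n-1}\|^2-\|b_n\|^2+2\lambda_ng(z_{n+1},u).\tag{13}$$

Choose $\chi\in\,]1,1/\vartheta[$, let $3c_0=\min\{(\chi-1)\alpha(1+\alpha),\,1-\chi\vartheta\}$, and set
$$V_n=\chi W_n-\frac{\alpha}{1-\alpha}\|d_{n-1}\|^2+c_0\|b_{n-1}\|^2.$$
This has the required bounds. By (3),
$$E_n=a_n-\alpha a_{n-1}+\chi W_n+c_0\|b_{n-1}\|^2.$$
Add $\chi$ times (12) to (13). Young's inequality bounds the term containing $\varepsilon_n$ by $c_0(\|d_{n-1}\|^2+\|b_n\|^2)+C\varepsilon_n^2$, and (11) follows. The last assertion holds because $X_n=x_n+\frac{\alpha}{1-\alpha}d_{n-1}$. ∎

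**Proposition 3.3.**

*(i) If all sufficiently late steps are damped, then $\alpha$ is admissible for both algorithms.*

*(ii) Suppose that all sufficiently late steps are damped, except possibly steps $n_1<n_2<\cdots$ such that $\sum_{n_k<n<n_{k+1}}\lambda_n\to+\infty$. Then $\alpha$ is admissible for* (IPSA).

**Proof.** Consider first (IPPA) in case (i). By (11), $E_n$ converges, $\{x_n\}$ is bounded, and $d_n,b_n\to0$. Thus $V_n\to0$, and $\|x_n-u\|$ converges for every zero $u$. Since $b_n/\mu_n\in Ax_{n+1}$ tends to zero, all weak cluster points are zeros of $A$. Opial's lemma applies.

We turn to (IPSA). Fix $\delta>0$.

**Step 1: there is $M>0$ such that, for all $n$,**

$$g(z_{n+1},u)\le\delta-\frac\rho2\|z_{n+1}-u\|^2+M\|b_n\|^2.\tag{14}$$

Otherwise, by strong monotonicity, for every $j\ge1$ there is an index $n=n(j)$ with
$$-g(u,z_{n+1})>\delta+\frac\rho2\|z_{n+1}-u\|^2+j\|b_n\|^2.$$
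By (5), the left-hand side is at most $L(1+\|u\|)\|z_{n+1}-u\|$. Hence $\{z_{n(j)+1}\}$ is bounded and $b_{n(j)}\to0$. Along a subsequence, $z_{n(j)+1}$ and $x_{n(j)+1}$ therefore converge weakly to the same point $\bar z\in K$.

By (1) and monotonicity,
$$f(y,x_{n+1})\le\frac{\|b_n\|\,\|y-x_{n+1}\|}{\mu_n}\qquad\forall y\in K.$$
Weak lower semicontinuity and Lemma 2.2(i) give $\bar z\in S_f$. Weak lower semicontinuity also gives $g(u,\bar z)\le-\delta$. This is impossible, since $u$ solves (BEP).

**Step 2: damped steps.** From (6) and the definition of $\varepsilon_n$,
$$a_n\le2\|z_{n+1}-u\|^2+4\|d_{n-1}\|^2+4\varepsilon_n^2,\qquad\varepsilon_n^2\le C\lambda_n^2(1+a_n).$$
Insert these bounds and (14) into (11). Since $\lambda_n\to0$, every sufficiently late damped step satisfies

$$E_{n+1}\le E_n-\frac\rho4\lambda_nZ_n+3\delta\lambda_n\le(1-c_1\lambda_n)E_n+3\delta\lambda_n,\tag{15}$$

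where $c_1>0$ does not depend on $\delta$. In case (i), it follows that $\limsup E_n\le3\delta/c_1$. As $\delta$ is arbitrary, $x_n\to u$.

**Step 3: exceptional steps.** By (6), (8) and the first inequality in (9), every step satisfies $E_{n+1}\le C_1(E_n+\lambda_n^2)$, with $C_1$ independent of $\delta$. For large $k$ and $n_k<n\le n_{k+1}$, inequality (15) then gives
$$E_n\le C_1\big(E_{n_k}+\lambda_{n_k}^2\big)\exp\Big(-c_1\sum_{n_k<j<n}\lambda_j\Big)+\frac{3\delta}{c_1}.$$
Taking $n=n_{k+1}$ shows that $\limsup_kE_{n_k}\le3\delta/c_1$. The same inequality then yields $\limsup_nE_n\le3(C_1+1)\delta/c_1$. Letting $\delta\downarrow0$ completes the proof. ∎

**Remark 1.** For (IPSA), Proposition 3.3 also covers nondecreasing inertial parameters $\alpha_n\in[0,\alpha]$, as used in [6]. It suffices to replace $E_n$ by $E_n+(\alpha-\alpha_n)a_{n-1}$.

### 3.2. Bounded schedules

The converse statements in this subsection rest on Lemma A.1. It shows that, for a bounded schedule, both algorithms diverge on a planar problem whenever

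$$\Gamma:=\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\mu_j\Big((2\alpha-1)\mu_j+2\alpha\sum_{k=1}^{j-1}\alpha^k\mu_{j-k}\Big)>0.\tag{16}$$

For a periodic schedule, let $R_k$ be the mean of $\mu_j\mu_{j+k}$ over one period. Then

$$\Gamma=(2\alpha-1)R_0+2\alpha\sum_{k\ge1}\alpha^kR_k.\tag{17}$$

**Theorem 3.4.** *The following hold for each of the two algorithms.*

*(i) Let $N\ge2$. There is an $N$-periodic schedule for which $\alpha$ is admissible if and only if*
$$2\alpha+\alpha^N<1.$$
*In that case one may take $\mu_n=\bar\mu\,r^{\,n\bmod N}$, with any $\bar\mu>0$ and $0<r\le(1-2\alpha-\alpha^N)/6$.*

*(ii) There is a bounded schedule for which $\alpha$ is admissible if and only if $\alpha<1/2$.*

**Proof.** (i) Suppose that $2\alpha+\alpha^N<1$, and take the stated schedule. Let $\nu_n=1$ if $N\mid n$, and $\nu_n=r$ otherwise. Since $\alpha<1/2$,
$$\frac{\alpha}{1-\alpha}\sum_{k\in\mathbb Z}\alpha^{|k|}=\frac{\alpha(1+\alpha)}{(1-\alpha)^2}\le3.$$
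Thus $\kappa_n\le3/r$ for all $n$. If $N\mid n$, separating the multiples of $N$ in (10) gives
$$\kappa_n\le\bar\kappa+3r,\qquad\bar\kappa=\frac{\alpha(1+\alpha^N)}{(1-\alpha)(1-\alpha^N)}.$$
We have
$$1-\bar\kappa=\frac{1-2\alpha-\alpha^N}{(1-\alpha)(1-\alpha^N)}>6r.$$
Take $\vartheta=\bar\kappa+6r<1$ and $\sigma_n=3r$. If $N\mid n$, then $\kappa_n+\sigma_{n+1}\le\vartheta$. Otherwise $q_n=r$, so $\kappa_n\le\sigma_n/q_n^2$, while $\sigma_{n+1}\le\vartheta$. Every step is damped, and Proposition 3.3(i) applies.

Conversely, consider any $N$-periodic schedule. All $R_k$ are positive, and $R_k=R_0$ when $N\mid k$. Since $N\ge2$, formula (17) gives the strict inequality
$$\Gamma>R_0\Big(2\alpha-1+\frac{2\alpha^{N+1}}{1-\alpha^N}\Big)=R_0\,\frac{2\alpha+\alpha^N-1}{1-\alpha^N}.$$
So (16) holds whenever $2\alpha+\alpha^N\ge1$.

(ii) If $\alpha<1/2$, apply (i) with $N$ large. If $\alpha\ge1/2$, every bounded schedule has $\Gamma\ge2\alpha^2(\inf\mu_n)^2>0$. ∎

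For period two, the criterion gives the critical inertia of each individual schedule.

**Theorem 3.5.** *Let the schedule alternate between $\bar\mu$ and $r\bar\mu$, where $\bar\mu>0$ and $0<r\le1$. For both algorithms, $\alpha$ is admissible if $\alpha<\alpha^*(r)$, and is not admissible if $\alpha>\alpha^*(r)$.*

**Proof.** Put $\varrho=2r/(1+r^2)$. The number $\alpha^*(r)$ is the positive root of
$$P(\alpha)=(1+2\varrho)\alpha^2+2\alpha-1.$$
Here $R_k=R_0$ for even $k$ and $R_k=\varrho R_0$ for odd $k$. By (17), $\Gamma=R_0P(\alpha)/(1-\alpha^2)$, which proves the negative statement.

For the positive statement, suppose that $\mu_n=\bar\mu$ for even $n$; the other case is symmetric. Take $\nu=\mu$, extended periodically. Then
$$\kappa_0=\frac{\alpha(1+\alpha^2+2\alpha r)}{(1-\alpha)(1-\alpha^2)}\le\kappa_1=\frac{\alpha(1+\alpha^2+2\alpha/r)}{(1-\alpha)(1-\alpha^2)}.$$
If $P(\alpha)<0$, we may choose
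$$\vartheta=\frac{\kappa_0+r^2\kappa_1}{1+r^2}=1+\frac{P(\alpha)}{(1-\alpha)(1-\alpha^2)}<1.$$
Let $\sigma_n=0$ for even $n$, and $\sigma_n=\vartheta-\kappa_0\ge0$ for odd $n$. Then (D) holds with equality at every step, and Proposition 3.3(i) applies. ∎

### 3.3. Nondecreasing schedules

The experiments in [6] favour rapidly growing penalties. The next result shows that no rate of monotone growth raises the critical inertia.

**Theorem 3.6.**

*(i) Every $\alpha<1/3$ is admissible for both algorithms, whatever the schedule.*

*(ii) Let the schedule be nondecreasing and let $\alpha>1/3$. Then $\alpha$ is admissible for neither algorithm. More precisely, for each algorithm there are a Lipschitz monotone operator $A$ on $K=\mathcal H=L^2(\mathbb R)$, with $A0=0$, and initial points for which $\|x_n\|$ grows geometrically. For* (IPSA), *the bifunctions are*

$$f(x,y)=\langle Ax,y-x\rangle,\qquad g(x,y)=\langle x,y-x\rangle.\tag{18}$$

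For (IPPA), part (i) is due to Alvarez and Attouch [3].

**Proof.** (i) Apply Proposition 3.3(i) with $\nu_n=1$, $\sigma_n=0$ and $\vartheta=\kappa_n=\alpha(1+\alpha)/(1-\alpha)^2<1$.

(ii) The data (18) satisfy (H1)–(H2) with $u=0$. With these data, (IPSA) reads

$$x_{n+1}+\mu_nAx_{n+1}=\frac{y_n}{1+\lambda_n}.\tag{19}$$

Setting $\lambda_n=0$ gives (IPPA), so we treat both algorithms together.

**Step 1: the orbit.** Fix $\eta$, $G_k$ and $\phi_k$ as in Lemma A.2. For $R>1$ and $n_0\ge1$, to be chosen, put $x_n=R^ne(n\eta)$ for $n\ge n_0-1$, and
$$w_n=\frac1{\mu_n}\Big(\frac{y_n}{1+\lambda_n}-x_{n+1}\Big)\qquad(n\ge n_0).$$
By (4),
$$\langle w_n,x_{n+1+k}\rangle=\frac{R^{2n+2}}{\mu_n}\,\phi_{n,k},\qquad\phi_{n,k}=R^k\Big(\frac{(1+\alpha)R^{-1}G_{k+1}-\alpha R^{-2}G_{k+2}}{1+\lambda_n}-G_k\Big).$$
Since $2^{|k|}G_k\to0$ as $|k|\to\infty$, we have $\phi_{n,k}\to\phi_k$, uniformly in $k\in\mathbb Z$, as $(R,\lambda_n)\to(1,0)$.

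We claim that $R$, $n_0$ and $c>0$ can be chosen so that, for all $m,n\ge n_0$, $k\ge1$ and $0\le t\le R^{2k}$,

$$\phi_{n,0}\ge c,\qquad(\phi_{m,0}-\phi_{m,k})+t\,(\phi_{n,0}-\phi_{n,-k})\ge c\,(1+t).\tag{20}$$

The first inequality follows from $\phi_0>0$. For the second, choose $k_0$ such that $|\phi_{\pm k}|\le\phi_0/2$ for $k>k_0$. For these $k$, uniform convergence makes both differences at least $\phi_0/4$. For each of the finitely many $k\le k_0$, it suffices to check the endpoints $t=0$ and $t=R^{2k}$. The corresponding limits are $\phi_0-\phi_k$ and $2\phi_0-\phi_k-\phi_{-k}$. Both are positive by Lemma A.2, which proves the claim.

**Step 2: the operator.** Let $n_0\le m<n$ and $k=n-m$. Since the schedule is nondecreasing, (20) applies with $t=R^{2k}\mu_m/\mu_n$. It gives
$$\langle w_m-w_n,x_{m+1}-x_{n+1}\rangle\ge c\Big(\frac{R^{2m+2}}{\mu_m}+\frac{R^{2n+2}}{\mu_n}\Big).$$
For all $n\ge n_0$, we also have
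$$\langle w_n,x_{n+1}\rangle\ge c\,\frac{R^{2n+2}}{\mu_n},\qquad\|w_n\|^2\le\frac{16}{\mu_1}\,\frac{R^{2n+2}}{\mu_n}.$$
Therefore, for small $c'>0$, the map given by $0\mapsto0$ and $x_{n+1}\mapsto c'w_n$ satisfies the hypothesis of the Kirszbraun–Valentine theorem. Dividing its extension by $c'$ gives a Lipschitz monotone operator $A$ with $A0=0$ and $Ax_{n+1}=w_n$.

Thus (19) holds for $n\ge n_0$. As $\alpha>0$, it can be solved for $x_{n-1}$. This defines the earlier terms down to $x_0$, and $\|x_n\|=R^n$ for all large $n$. ∎

### 3.4. Arbitrary schedules

Choose integers $2\le n_1<n_2<\cdots$ such that
$$N_k:=n_{k+1}-n_k\ge k,\qquad\sum_{n_k<n<n_{k+1}}\lambda_n\ge k.$$
The second condition is needed only for (IPSA). Put $r_k=2^{-k}/N_k$, let $\mu_n=1$ for $n<n_1$, and set

$$\mu_n=k\,r_k^{\,n+1-n_{k+1}}\qquad(n_k\le n<n_{k+1}).\tag{21}$$

Then $\mu_n\to+\infty$, and $q_n=r_k$ for $n_k<n<n_{k+1}$. This schedule depends neither on $\alpha$ nor on the problem.

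**Theorem 3.7.** *For the schedule* (21), *every $\alpha<1$ is admissible for* (IPSA), *and every $\alpha\le1/2$ is admissible for* (IPPA).

**Proof.** For (IPSA), take $\nu_n=1$ and $\sigma_n=\vartheta=1/2$. Condition (D) becomes
$$2q_n^2\,\alpha(1+\alpha)\le(1-\alpha)^2.$$
It holds for all large $n$ outside $\{n_k\}$, so Proposition 3.3(ii) applies.

Now consider (IPPA) with $\alpha\le1/2$, and let $u$ be a zero of $A$. We have
$$X_n=X_{n+1}+\frac{b_n}{1-\alpha},\qquad X_{n+1}=x_{n+1}+\frac{\alpha\,d_n}{1-\alpha},\qquad d_n=\alpha d_{n-1}-b_n.$$
Since $\langle b_n,x_{n+1}-u\rangle\ge0$, it follows that

$$\begin{aligned}(1-\alpha)^2\big(\|X_{n+1}-u\|^2-\|X_n-u\|^2\big)&\le-2\alpha\langle b_n,d_n\rangle-\|b_n\|^2\\&=-2\alpha^2\langle b_n,d_{n-1}\rangle-(1-2\alpha)\|b_n\|^2.\end{aligned}\tag{22}$$

Let $M_n=\max\{\|x_0-u\|,\|X_1-u\|,\dots,\|X_n-u\|\}$. From $x_j=\alpha x_{j-1}+(1-\alpha)X_j$, we get $\|x_j-u\|\le M_n$ for $j\le n$. By (9), both $\|b_j\|$ and $\|d_j\|$ are then at most $4M_n$ for $1\le j\le n$.

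If $n_k<n<n_{k+1}$, inequality (7) bounds the first right-hand side in (22) by $Cr_kM_n^2$.

If $n=n_{k+1}$, iterating (8) over the preceding block gives
$$\|d_{n-1}\|\le4M_n\Big(\alpha^{N_k-1}+\frac{r_k}{1-\alpha}\Big)\le C\,2^{-k}M_n.$$
The last line of (22) is then at most $C\,2^{-k}M_n^2$.

As $N_kr_k=2^{-k}$, there is a summable sequence $\zeta_n\ge0$ such that
$$\|X_{n+1}-u\|^2\le\|X_n-u\|^2+\zeta_nM_n^2\qquad(n>n_1).$$
Hence $M_{n+1}^2\le(1+\zeta_n)M_n^2$. So $\{M_n\}$ is bounded, and $\|X_n-u\|$ converges.

Since $\{b_n\}$ is bounded and $\mu_n\to+\infty$, all weak cluster points of $\{x_n\}$ are zeros of $A$. If $u,u'$ are two of them, then $\langle X_n,u-u'\rangle$ converges. So does $\langle x_n,u-u'\rangle$, because $x_n=\alpha x_{n-1}+(1-\alpha)X_n$. This forces $u=u'$. ∎

Informally, one long step followed by many very short ones acts as a single step relaxed by the factor $1/(1-\alpha)$. This factor exceeds $2$ when $\alpha>1/2$. In (IPSA), the upper level compensates during the short steps. We now show that, without an upper level, no choice of steps can do so.

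**Theorem 3.8.** *Let $1/2<\alpha<1$, and let $\{\mu_n\}$ be any schedule. There are a maximally monotone operator $A$ on $L^2(\mathbb R)\times\mathbb R$, with $0\in A0$, and initial points for which the sequence generated by* (IPPA) *satisfies $\|x_n\|\to+\infty$.*

*Consequently, $\alpha$ is admissible for* (IPPA) *with some schedule if and only if $\alpha\le1/2$.*

**Proof.** We prescribe the points $X_n$ rather than $x_n$. Their first components move along the curve $e$, and their second components drift to infinity. All constants, including those in $O(\cdot)$, depend only on $\alpha$. We shall take $\bar\eta,\delta\in\,]0,1]$ small and $\Lambda>0$ large, also depending only on $\alpha$.

**Step 1: the mesh.** Put $\gamma_0=1$ and $s_0=v_0=0$. For $n\ge1$, set
$$\eta_n=\gamma_n\mu_n,\qquad s_n=\alpha s_{n-1}+\eta_n,\qquad v_n=\alpha v_{n-1}+\eta_ns_n,$$
where $\gamma_n>0$ is the largest number for which

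$$\eta_n\le\bar\eta\qquad\text{and}\qquad\gamma_n(1+\Lambda v_n)\le\gamma_{n-1}.\tag{23}$$

This number exists, since both left-hand sides are continuous, increasing, unbounded functions of $\gamma_n$ that vanish at zero. By induction,

$$\eta_n\le s_n\le\frac{\bar\eta}{1-\alpha},\qquad\eta_n^2\le v_n\le\frac{\bar\eta\,s_n}{1-\alpha}.\tag{24}$$

We claim that $\sum\eta_n^2=+\infty$. Otherwise $\{s_n\}\in\ell^2$ and $\{v_n\}\in\ell^1$. Moreover $\eta_n\to0$, so the second inequality in (23) is eventually an equality. Hence $\inf\gamma_n>0$, which contradicts $\gamma_n\mu_n\to0$.

**Step 2: the first component.** Let $t_1=0$, $t_{n+1}=t_n+\eta_n$ and $\tau_n=t_n+\eta_n/2$. Define
$$T_n=\frac{e(t_{n+1})-e(t_n)}{\eta_n},\qquad\xi_0=e(0),\qquad\xi_n=\alpha\xi_{n-1}+(1-\alpha)e(t_n)\quad(n\ge1).$$
By induction,
$$e(t_{n+1})-\xi_{n+1}=\sum_{j=1}^n\alpha^{n+1-j}\eta_jT_j.$$
For $j\le n$, we have $\|T_j-e'(\tau_n)\|\le C(\eta_j+\dots+\eta_n)$. Also
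$$\sum_{j=1}^n\alpha^{n-j}\eta_j\sum_{i=j}^n\eta_i=\sum_{i=1}^n\alpha^{n-i}\eta_is_i=v_n.$$
Taylor's formula at the midpoint $\tau_n$ therefore gives

$$T_n=e'(\tau_n)+O(v_n),\qquad\xi_{n+1}=e(\tau_n)-l_ne'(\tau_n)+O(v_n),\tag{25}$$

where $l_n=\alpha s_n-\eta_n/2$. The assumption $\alpha>1/2$ enters through
$$0<(\alpha-\tfrac12)s_n\le l_n\le s_n.$$
For $\bar\eta$ small, (4), (24) and (25) imply

$$-\langle T_n,\xi_{n+1}\rangle=l_n+O(v_n)\ge c\,s_n.\tag{26}$$

**Step 3: monotonicity of the first component.** Fix $1\le m<n$, and write
$$h=\tau_n-\tau_m,\quad\Delta=\xi_{n+1}-\xi_{m+1},\quad s=s_m+s_n,\quad v=v_m+v_n,\quad\Sigma=\sum_{j=m+1}^nv_j.$$
We shall prove that

$$P:=\langle\gamma_mT_m-\gamma_nT_n,\Delta\rangle\ge c\,\gamma_n\eta_n\min\{1,\Sigma\}.\tag{27}$$

We use the decomposition
$$P=(\gamma_m-\gamma_n)\langle T_m,\Delta\rangle+\gamma_n\langle T_m-T_n,\Delta\rangle.$$
From (23), (24) and $v_{m+1}\ge\alpha v_m$, we have
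$$\gamma_m-\gamma_n\ge\Lambda\gamma_n\Sigma,\qquad v\le C\bar\eta s,\qquad v\le2\Sigma/\alpha.$$
By (4), the vectors $e'(\tau_m)-e'(\tau_n)$ and $e(\tau_n)-e(\tau_m)$ are orthogonal. Both have norm at most $C\min\{h,1\}$. Hence (25) yields

$$\langle T_m-T_n,\Delta\rangle\ge(l_m+l_n)\big(1-(1-h^2)\mathrm e^{-h^2/2}\big)-Cv\big(\min\{h,1\}+s\big).\tag{28}$$

*Case 1: $h\le1$.* By (4) and (25),
$$\langle T_m,\Delta\rangle=\big(h-l_n(1-h^2)\big)\mathrm e^{-h^2/2}+l_m+O(v)\ge(h-l_n+l_m)\,\mathrm e^{-h^2/2}-Cv.$$
Since $\tau_j-l_j=t_{j+1}-\alpha s_j$,
$$h-l_n+l_m=(1-\alpha)\sum_{j=m+1}^ns_j\ge\frac{\alpha(1-\alpha)}2\,s.$$
This quantity is also at least $h-s$, and thus at least $c(h+s)$. For $\bar\eta$ small, we obtain $\langle T_m,\Delta\rangle\ge c(h+s)$.

The first term on the right of (28) is nonnegative. Therefore, for $\Lambda$ large,
$$P\ge\gamma_n(c\Lambda-C)\,\Sigma\,(h+s)\ge\gamma_n\Sigma\,s,$$
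which implies (27).

*Case 2: $h>1$.* Put $\Phi_j=-\langle T_m,\xi_{j+1}\rangle$. For $j>m$, we have $\langle T_m,e(t_{j+1})\rangle\ge0$, because the Gaussian kernel decreases with distance. The recursion for $\xi_j$ gives $\Phi_j\le\alpha\Phi_{j-1}$. Since $\Phi_m>0$ by (26),
$$\langle T_m,\Delta\rangle=\Phi_m-\Phi_n\ge(1-\alpha^{n-m})\Phi_m\ge0.$$
Inequality (28) now gives
$$P\ge\gamma_n\big(\alpha-\tfrac12-C\bar\eta\big)s,$$
which implies (27) for $\bar\eta$ small.

**Step 4: the drift.** Define
$$\Theta_n=\Big(1+\delta\sum_{j=1}^{n-1}\eta_j^2\Big)^{1/2},\qquad\theta_0=1,\qquad\theta_n=\alpha\theta_{n-1}+(1-\alpha)\Theta_n\quad(n\ge1).$$
Then $1\le\theta_n\le\Theta_n$, and $\theta_n\to+\infty$ by Step 1. The slope $\zeta_n=(\Theta_{n+1}-\Theta_n)/\eta_n$ satisfies $0\le\zeta_n\le\delta\eta_n/\Theta_{n+1}$. From
$$\theta_{j+1}-\theta_j=\alpha(\theta_j-\theta_{j-1})+(1-\alpha)\eta_j\zeta_j,$$
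induction gives $0\le\theta_{j+1}-\theta_j\le v_j$. Consequently,

$$\zeta_n\theta_{n+1}\le\delta\eta_n,\qquad\zeta_n(\theta_{n+1}-\theta_{m+1})\le\delta\eta_n\min\{1,\Sigma\}.\tag{29}$$

Set $x_n=(\xi_n,\theta_n)$, so that $X_n=(e(t_n),\Theta_n)$. Then
$$w_n:=\frac{y_n-x_{n+1}}{\mu_n}=\frac{1-\alpha}{\mu_n}(X_n-X_{n+1})=-(1-\alpha)\gamma_n\,(T_n,\zeta_n).$$
For $\delta$ small, (26), (27) and (29) give
$$\langle w_n,x_{n+1}\rangle\ge(1-\alpha)\gamma_n(cs_n-\delta\eta_n)\ge0$$
and, for $m<n$,
$$\langle w_n-w_m,x_{n+1}-x_{m+1}\rangle\ge(1-\alpha)\big(P-\gamma_n\zeta_n(\theta_{n+1}-\theta_{m+1})\big)\ge0.$$

Thus the set $\{(x_{n+1},w_n):n\ge1\}\cup\{(0,0)\}$ is monotone. Let $A$ be a maximally monotone extension of it. Then $x_{n+1}=(\mathrm{Id}+\mu_nA)^{-1}y_n$ for all $n\ge1$, and $\|x_n\|\ge\theta_n\to+\infty$.

The final assertion follows from this construction and Theorem 3.7. ∎

## 4. Numerical example

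The table evaluates the thresholds of Theorems 3.5 and 3.4 to four decimals. For comparison, $(\sqrt3-1)/4\approx0.1830$.

| Ratio $r$ | $\alpha^*(r)$ | Period $N$ | Root of $2\alpha+\alpha^N=1$ |
|---|---|---|---|
| $1$ | $0.3333$ | $2$ | $0.4142$ |
| $1/2$ | $0.3451$ | $3$ | $0.4534$ |
| $1/4$ | $0.3683$ | $4$ | $0.4746$ |
| $1/16$ | $0.4001$ | $5$ | $0.4864$ |

Take $\lambda_n=1/n$, as in [6], and $\alpha=2/5$.

- For the penalty $\beta_n=n+1$ used in [6], we have $\mu_n\to1$ and $\Gamma=(3\alpha-1)/(1-\alpha)=1/3$. By Lemma A.1, (IPSA) diverges on a planar problem.
- For $\beta_n=n^2$ or $\beta_n=2^n$, the schedule is nondecreasing. By Theorem 3.6, (IPSA) diverges on a problem in $L^2(\mathbb R)$.
- Let $\beta_n=n$ for odd $n$ and $\beta_n=16n$ for even $n$. The inequality $2/5<\alpha^*(1/16)$ reduces to $2312<2313$. By Theorem 3.5, (IPSA) converges strongly on every problem satisfying (H1)–(H2).

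These statements concern convergence only. We make no claim about which schedule is fastest.

## Appendix A. Auxiliary results

**Lemma A.1.** *Let the schedule be bounded and satisfy* (16). *Identify $\mathbb R^2$ with $\mathbb C$, let $Ax=i\omega x$, and define $f,g$ on $K=\mathbb C$ by* (18). *If $\omega>0$ is small enough, each algorithm has an orbit with $|x_n|\to+\infty$.*

**Proof.** By (19), the iteration is $k_nx_{n+1}=y_n$, where $k_n=(1+\lambda_n)(1+i\omega\mu_n)$. For (IPPA), take $\lambda_n=0$. Put $s_0=0$ and $s_n=\alpha s_{n-1}+\mu_n$. The constants in $O(\cdot)$ below are independent of $n$ and $\omega$.

Choose $n_0\ge1$ such that $\lambda_n\le\omega^3$ for $n\ge n_0$. Since the recursion can be solved backwards, we may prescribe $x_{n_0}=1$ and $x_{n_0-1}=1+i\omega s_{n_0-1}$. The ratios $\zeta_n=1-x_{n-1}/x_n$ satisfy
$$\zeta_{n_0}=-i\omega s_{n_0-1},\qquad\zeta_{n+1}=\frac{\alpha\zeta_n+1-k_n}{1+\alpha\zeta_n}.$$
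For small $\omega$, induction gives $x_n\ne0$ and $|\zeta_n|\le\omega(1+\sup_j\mu_j)/(1-\alpha)$ for $n\ge n_0$. Hence $\zeta_{n+1}=\alpha\zeta_n-i\omega\mu_n+O(\omega^2)$, and so
$$\zeta_n=-i\omega s_{n-1}+O(\omega^2).$$
In particular, $\ell_n:=\log|x_n/x_{n-1}|^2=-\log|1-\zeta_n|^2=O(\omega^2)$.

Dividing (2), with $u=0$, by $|x_n|^2$ gives
$$|k_n|^2\mathrm e^{\ell_{n+1}}=1+\alpha-\alpha\,\mathrm e^{-\ell_n}+\alpha(1+\alpha)|\zeta_n|^2.$$
It follows that

$$\ell_{n+1}-\alpha\ell_n=\omega^2\big(\alpha(1+\alpha)s_{n-1}^2-\mu_n^2\big)+O(\omega^3).\tag{30}$$

Summing the identity $s_j^2-\alpha^2s_{j-1}^2=\mu_j^2+2\alpha\mu_js_{j-1}$ shows that the Cesàro means of the bracket in (30) have lower limit $\Gamma/(1-\alpha)$. Averaging (30), we conclude that
$$(1-\alpha)\liminf_{n\to\infty}\frac{\log|x_n|^2}{n}\ge\frac{\Gamma\omega^2}{1-\alpha}-C\omega^3.$$
The right-hand side is positive for small $\omega$. ∎

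**Lemma A.2.** *Let $1/3<\alpha<1$. For $k\in\mathbb Z$, put*
$$G_k=\mathrm e^{-k^2\eta^2/2},\qquad\phi_k=(1+\alpha)G_{k+1}-\alpha G_{k+2}-G_k.$$
*If $\eta>0$ is small enough, then $\phi_0>0$ and, for all $k\ge1$,*
$$\phi_0>\phi_k,\qquad2\phi_0>\phi_k+\phi_{-k}.$$

**Proof.** Put $a=3\alpha-1>0$. Taylor's formula gives $\phi_0=a\eta^2/2+O(\eta^4)$, which is positive for small $\eta$.

For $k\ge0$, let
$$D_k=G_k-G_{k+1}=G_k\big(1-\mathrm e^{-(2k+1)\eta^2/2}\big).$$
Since $G_k$ is decreasing for $k\ge0$ and $t\mapsto1-\mathrm e^{-t}$ is concave,
$$0<D_k\le\frac{(2k+1)\eta^2}2,\qquad D_{k+1}\le\frac{2k+3}{2k+1}\,D_k.$$
Thus, for $k\ge1$,
$$\phi_k=\alpha D_{k+1}-D_k\le\frac{a-2(1-\alpha)k}{2k+1}\,D_k\le\frac{\eta^2}2\max\{a-2(1-\alpha),0\}.$$
This is less than $\phi_0$ for small $\eta$.

For the last inequality, let $\omega$ be a centred Gaussian variable of variance $\eta^2$, so that $G_k=\mathbb E\cos k\omega$. With $Y=1-\cos\omega$,
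$$2\phi_0-\phi_k-\phi_{-k}=2\,\mathbb E\big[(1-\cos k\omega)(aY-2\alpha Y^2)\big].$$
We have $aY-2\alpha Y^2\ge\frac a2Y-\frac{2\alpha^2}aY^3$ and $\mathbb EY^3=O(\eta^6)$. Moreover,
$$\mathbb E\big[(1-\cos k\omega)Y\big]=1-G_k-G_1+G_kG_1\cosh(k\eta^2)\ge(1-G_1)^2.$$
Therefore
$$2\phi_0-\phi_k-\phi_{-k}\ge a(1-G_1)^2-C\eta^6$$
uniformly in $k\ge1$. Since $(1-G_1)^2\sim\eta^4/4$, this is positive for small $\eta$. ∎
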